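# Fastest Finite-time Gossiping without Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n=2^m$ nodes, pairwise averaging with equal weights can compute the exact average of every initial state in $mn$ node updates, and no fewer suffice. The familiar algorithms of this cost all contain a butterfly: four nodes that average around a $4$-cycle in two consecutive rounds. We show that no cycle of bounded length is needed. For every sufficiently large $m$ there is a fastest algorithm whose interaction graph has girth $\Omega(\log m/\log\log m)$, and in which any two consecutive rounds form only cycles of length $\Omega(m/\log^3 m)$. The second bound is optimal up to the polylogarithmic factor: for $m\ge3$, every fastest algorithm has two consecutive rounds that form a cycle of length at most $2m-2$. A butterfly is unavoidable in a fastest algorithm exactly when $n$ is $4$, $8$ or $16$. The construction turns exact averaging into a cyclic system of equations and uses a hat-guessing strategy to make that system uniquely solvable. It also gives minimum-time telephone schedules on $2^m$ nodes with arbitrarily large girth.

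## 1 Introduction

### 1.1 Motivation and Related Work

In a gossip algorithm, two nodes at a time replace their values by their mean. Shi, Li, Johansson and Johansson [1] proved that a fixed finite sequence of such steps can equalize all initial states only when $n=2^m$, and that the least cost is then $mn$ node updates. They attained this cost on the hypercube and asked which other algorithms are equally fast. For $n=4$ they showed that a convergent algorithm must essentially end with four steps around a $4$-cycle. Krapivsky and Plakhov [2] recently obtained the same optimal cost, and conjectured that finite-time consensus from generic initial states requires a spanning hypercube.

The hypercube itself is not necessary. As noted in [1], one may average two halves of the nodes separately and then join them by any perfect matching. Knödel's telephone schedule [3] is another example. More generally, fastest algorithms correspond to the banyan networks of switching theory [4, 5], and they are related to sparse factorizations of the all-ones matrix [6, 7].

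The recursive algorithms and Knödel's schedule nevertheless retain the four-node pattern, which switching theory calls a pair of buddies [8]. Two classical theorems suggest that it might be unavoidable.

- Hajós's theorem [9] implies that if each element of a nontrivial finite abelian group is uniquely a subset sum of $a_1,\dots,a_h$, then $2a_t=0$ for some $t$. This forces the pattern in every translation-invariant banyan on an abelian group.
- Every telephone schedule that informs $n\ge4$ people with the minimum number $2n-4$ of calls contains a $4$-cycle [10, 11].

We have found no earlier example of a fastest gossip algorithm, on four or more nodes, with girth greater than four. In this paper we construct examples of arbitrarily large girth. We also determine, up to a polylogarithmic factor in $m$, how long all the cycles formed by consecutive rounds can be.

### 1.2 Model

Let $\mathrm V$ be a set of $n=2^m$ nodes, where $m\ge2$. A *step* on a pair $\{i,j\}$ of distinct nodes multiplies the state $x\in\mathbb R^n$ by
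$$M_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^T$$
and costs two node updates.

**Definition 1.** A *fastest algorithm* is a sequence of $mn/2$ steps whose product is $\mathbf 1\mathbf 1^T/n$. Its *interaction graph* has vertex set $\mathrm V$ and the pairs used as edges.

By [1, Theorem 1], these are the globally finite-time convergent symmetric algorithms of least cost. Lemma 1 below shows that the steps of such an algorithm split canonically into $m$ disjoint perfect matchings $\mathrm E_1,\dots,\mathrm E_m$, called *rounds*. Round $\mathrm E_t$ contains the $t$-th step of each node.

**Definition 2.** A *two-round cycle* is a component of $\mathrm E_t\cup\mathrm E_{t+1}$ for some $t<m$. A two-round cycle of length four is a *butterfly*.

### 1.3 Main Results

The first theorem describes cycles that cannot be avoided.

**Theorem 1.** *The following statements hold.*

*(i) If $m\ge3$, every fastest algorithm on $2^m$ nodes has a two-round cycle whose length is divisible by four and is at most $2m-2$.*

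*(ii) If $m\in\{2,3,4\}$, every fastest algorithm contains a butterfly. For each $m\ge5$ there is a fastest algorithm that contains none.*

The second theorem is our main result.

**Theorem 2.** *For every sufficiently large $m$, there is a fastest algorithm on $2^m$ nodes such that*

*(i) its interaction graph has girth greater than $\dfrac{\log m}{20\log\log m}$;*

*(ii) each of its two-round cycles has length at least $\dfrac{m}{4\log^3m}$.*

Thus the largest possible length of a shortest two-round cycle is $(\log n)^{1-o(1)}$. We do not claim that the girth bound in (i) is sharp, and the threshold on $m$ given by our proof is very large.

Three known ideas enter the proof. The two-team method for hat guessing comes from Butler, Hajiaghayi, Kleinberg and Leighton [12] and was developed in [13, 14]. The edge switching follows Erdős and Sachs [15]. The last step uses the Lovász Local Lemma [16]. The new ingredient is Proposition 1, which uses a hat-guessing strategy to keep the average exact while leaving enough of the wiring free to remove all short cycles.

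### 1.4 Application: Telephone Schedules

In the telephone problem each node starts with one message, the calls in a round form a matching, and two callers exchange everything they know. A schedule is *complete* if every node learns every message. On $2^m$ nodes the least possible number of rounds is $m$. The $4$-cycle theorem of [10, 11] has no analogue for these schedules.

**Theorem 3.** *Let $H$ be a fixed finite simple graph. The following are equivalent.*

*(i) For all sufficiently large $m$, the call graph of every complete $m$-round schedule on $2^m$ nodes contains a copy of $H$.*

*(ii) $H$ is a forest.*

*The same equivalence holds for the interaction graphs of fastest algorithms.*

### 1.5 Paper Organization

Section 2 translates fastest algorithms into banyans and proves Theorem 1. Section 3 gives the main construction and proves Theorem 2. Section 4 treats telephone schedules, and Section 5 concludes. The proofs of four lemmas are in the Appendix.

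### Notation and Terminology

Logarithms have base two, and $\mathbf 1$ is the all-ones vector. The girth of a graph is the least length of a cycle, and is infinite for a forest.

A *layered graph* has its vertices arranged in levels $0,\dots,h$, with edges only between consecutive levels. *Stage* $t$ is the bipartite graph between levels $t-1$ and $t$. An edge at a vertex is *lower* or *upper* according to the level of its other end. A path is *monotone* if its levels increase throughout or decrease throughout. Cycles are undirected, and a *stage cycle* is a cycle contained in one stage.

## 2 Cycles in Fastest Algorithms

We first describe fastest algorithms by a unique-path property. A rank count then gives the upper bound, and an example on $32$ nodes completes the proof of Theorem 1.

### 2.1 Rounds and Banyans

Consider steps on the pairs $p_1,\dots,p_T$. A *route* is a sequence of nodes $z_0,\dots,z_T$ such that $z_k\in p_k$ if $z_{k-1}\in p_k$, and $z_k=z_{k-1}$ otherwise. In the first case the route *meets* step $k$. If $\Psi$ is the product of the steps, then
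$$[\Psi]_{ji}=\sum_{\text{routes from } i \text{ to } j}2^{-(\text{number of steps met})}.\tag{1}$$

**Lemma 1.** *In a fastest algorithm there is exactly one route from any node to any node. Every node takes part in exactly $m$ steps, and each step is the $t$-th step of both its nodes for the same $t$. The resulting rounds are disjoint perfect matchings, and performing the steps round by round leaves the product unchanged.*

The proof is in Appendix A. From now on the steps are ordered by rounds.

**Definition 3.** A *network* of depth $h$ is a layered graph with $2^h$ vertices on each of the levels $0,\dots,h$, in which every stage is $2$-regular. It is a *banyan* if each vertex of level $0$ is joined to each vertex of level $h$ by exactly one monotone path.

Every monotone path extends to levels $0$ and $h$. Hence any two vertices of a banyan are joined by at most one monotone path. In particular, a banyan has no parallel edges.

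A *threading* of a network chooses, at each vertex of levels $1,\dots,h-1$, one of the two bijections between its lower and upper edges. This partitions the edges into $2^{h+1}$ monotone paths from level $0$ to level $h$, called *threads*. Exactly two threads pass through each vertex. Regard the threads as nodes, and let round $t+1$ pair the two threads through each vertex of level $t$.

**Lemma 2.** *Every threading of a banyan of depth $m-1$ gives a fastest algorithm on $2^m$ nodes, and every fastest algorithm arises in this way. Its two-round cycles correspond bijectively to the stage cycles of the banyan, with the same lengths.*

*Proof.* Given perfect matchings $\mathrm E_1,\dots,\mathrm E_m$, take the pairs of $\mathrm E_{t+1}$ as the vertices of level $t$. In stage $t$, let each node contribute an edge from its pair in $\mathrm E_t$ to its pair in $\mathrm E_{t+1}$. The edges contributed by one node form a thread, so this inverts the construction above.

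A route from $i$ to $j$ is specified by the nodes it occupies between consecutive rounds. These are the edges of a monotone path from the first pair of $i$ to the last pair of $j$. By (1), the product is $\mathbf 1\mathbf 1^T/n$ exactly when the network is a banyan. Finally, the nodes of a component of $\mathrm E_t\cup\mathrm E_{t+1}$ are the edges of a cycle of stage $t$. $\square$

### 2.2 The Upper Bound

We prove Theorem 1(i). Take a banyan of depth $m-1$, put $N=2^{m-1}$, and let $K_t$ be the $N\times N$ adjacency matrix from level $t-1$ to level $t$. Then $K_{m-1}\cdots K_1=\mathbf 1\mathbf 1^T$, so
$$\sum_{t=1}^{m-1}\dim\ker K_t\ge N-1 .$$

On a stage cycle of length $2k$, a kernel vector has $k$ cyclically arranged entries, and consecutive entries sum to zero. The cycle therefore contributes one dimension if $k$ is even and none if $k$ is odd.

It follows that at least $N-1$ stage cycles have length divisible by four. They are edge-disjoint, and the banyan has $2N(m-1)$ edges. One of them thus has length at most
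$$\frac{2N(m-1)}{N-1}=2m-2+\frac{2(m-1)}{N-1}<2m\qquad(m\ge3).$$
Its length is even, and so is at most $2m-2$. Lemma 2 completes the proof.

### 2.3 Critical Number of Nodes

We prove Theorem 1(ii). For $m=2$, two disjoint perfect matchings form a butterfly. For $m=3,4$, part (i) gives a two-round cycle of length divisible by four and at most six, which is a butterfly.

For $m=5$, label each of five levels by $\mathbb F_2^4$. In stage $t$, a vertex $z$ has one upper edge for each bit $c$. The edge replaces $z_t$ by $c$ and changes one other coordinate as follows, using the old values of $z$.

| Stage | Coordinate changed | Quantity added |
|---|---|---|
| 1 | $z_2$ | $z_1c$ |
| 2 | $z_4$ | $z_2(c+z_3+1)$ |
| 3 | $z_1$ | $c(z_2+z_3)$ |
| 4 | $z_3$ | $z_4c$ |

Fix the two untouched coordinates in a stage. What remains is a double cover of the $4$-cycle formed by the old and new values of $z_t$. The four added quantities sum to $1$, so this cover is an $8$-cycle. Hence every stage is a disjoint union of $8$-cycles.

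Suppose a path starts at $x$ and uses the bits $c_1,\dots,c_4$. Put $s=x_3+y_2$. The path ends at $y$ if and only if $c_2=y_2$, $c_4=y_4$, and
$$y_1=c_1+sc_3,\qquad y_3=c_3+y_4\big(x_4+(s+1)(x_2+x_1c_1)\big).\tag{2}$$
If $s=0$, the first equation determines $c_1$ and the second then determines $c_3$. If $s=1$, the second determines $c_3$ and the first then determines $c_1$. The network is therefore a banyan.

To increase the depth, take two copies of a banyan with last level $\mathbb Z_N$, and index the copies by $b\in\{0,1\}$. Add a stage joining $(v,b)$ to $(v+bc,c)$ for $c\in\{0,1\}$. A monotone path from copy $b$ to $(v',c)$ must pass through $(v'-bc,b)$, so the result is a banyan. The new stage is one cycle of length $4N$. Induction and Lemma 2 finish the proof of Theorem 1.

## 3 Fastest Algorithms of Large Girth

In (2), each of $c_1,c_3$ appears to depend on the other, but for any given endpoints one of the two dependencies disappears. We now arrange the same effect in a long cycle of equations. We then remove short cycles, first from the banyan and afterwards from the interaction graph.

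Throughout this section $d$ is a positive integer and
$$Q=\{0,1\}^d,\qquad q=2^d,\qquad a=d,\qquad b=qd^2 .$$

### 3.1 Hat-Guessing Lemma

Two teams, of $a$ and $b$ players, wear hats with colors in $Q$. Each player sees the other team and the teammates with smaller index. The following lemma, proved in Appendix B, says that they can ensure at least one correct guess.

**Lemma 3.** *There are $Q$-valued functions $\varphi_1,\dots,\varphi_a,\psi_1,\dots,\psi_b$ such that every $(u,w)\in Q^a\times Q^b$ satisfies at least one of the equations*
$$u_i=\varphi_i(u_1,\dots,u_{i-1};w)\quad(1\le i\le a),\qquad w_j=\psi_j(u;w_1,\dots,w_{j-1})\quad(1\le j\le b).$$

### 3.2 A Family of Banyans

Let $D\ge d$ and $h=(a+b+2)d+D$. Label each level by $\{0,1\}^h$, and divide the bit positions into consecutive *registers*
$$A,\ U_1,\dots,U_a,\ C,\ W_b,\dots,W_1,\ B .$$
Register $C$ has $D$ bits, and each other register has $d$ bits.

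Stage $t$ will overwrite bit $t$. The stages that overwrite a register form its *phase*. Each phase has *target* registers, which it permutes, and *hidden* registers, on which the choice of permutation may not depend. We write $U_{a+1}$ for $B$ and $W_{b+1}$ for $A$.

| Phase | Targets | Hidden registers |
|---|---|---|
| $A$ | $U_1$ | $U_1$ |
| $U_i$, $1\le i\le a$ | $U_{i+1}$ | $U_{i+1}$ and $A$ |
| $C$ | $A$ and $B$ | $A$ and $B$ |
| $W_j$, $1\le j\le b$ | $W_{j+1}$ | $W_{j+1}$ and $B$ |
| $B$ | $W_1$ | $W_1$ |

A vertex $z$ of level $t-1$ has one upper edge for each bit $c$. The *label* of this edge consists of $t$, $c$, and all bits of $z$ outside the hidden registers. To every label we assign one permutation of $Q$ for each target. The upper end of the edge is obtained from $z$ by writing $c$ in position $t$ and applying these permutations to the targets.

The upper end and the old bit $z_t$ determine the label, and hence determine $z$. Each stage is therefore simple and $2$-regular, whatever permutations are assigned.

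We call the following labels *frozen*.

- In phase $U_i$: those for which the bits of $U_i$ written so far, including $c$, form a prefix of $\varphi_i(U_1,\dots,U_{i-1};W_1,\dots,W_b)$.
- In phase $W_j$: those for which the old bits of $W_j$, from the current position onward, form a suffix of $\psi_j(U_1,\dots,U_a;W_1,\dots,W_{j-1})$.

In both cases the arguments are the current contents of the registers named. These registers are not hidden and do not change during the phase.

**Proposition 1.** *If every frozen label is assigned the identity permutation, the network is a banyan, however the other permutations are chosen.*

*Proof.* Fix a vertex $x$ of level $0$ and a vertex $y$ of level $h$. Along a monotone path from $x$ to $y$, the registers change only in the phases shown above the arrows:
$$
\begin{aligned}
A:&\quad x_A\xrightarrow{\ A\ }\xi_0\xrightarrow{\ C\ }\eta_{b+1}\xrightarrow{\ W_b\ }y_A,\\
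U_i:&\quad x_{U_i}\xrightarrow{\text{phase before }U_i}\xi_i\xrightarrow{\ U_i\ }y_{U_i}&&(1\le i\le a),\\
C:&\quad x_C\xrightarrow{\ C\ }y_C,\\
W_j:&\quad x_{W_j}\xrightarrow{\ W_j\ }\eta_j\xrightarrow{\text{phase after }W_j}y_{W_j}&&(1\le j\le b),\\
B:&\quad x_B\xrightarrow{\ U_a\ }\xi_{a+1}\xrightarrow{\ C\ }\eta_0\xrightarrow{\ B\ }y_B .
\end{aligned}
$$
This defines unknowns $\xi_0,\dots,\xi_{a+1},\eta_0,\dots,\eta_{b+1}\in Q$.

The labels used in a phase are determined by the old and new contents of the overwritten register, together with the other registers that are not hidden. A choice of the unknowns comes from a path exactly when, in each phase, the composed permutations carry the old content of each target to its new content. The path is then unique. We examine these conditions phase by phase.

- In phase $A$, the only unknown in the labels is $\xi_0$. The condition has the form $\xi_1=F_0(\xi_0)$.
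- In phase $U_i$, register $A$ is hidden, so the only unknown in the labels is $\xi_i$. Applying the composed permutation to $x_{U_{i+1}}$ gives $\xi_{i+1}=F_i(\xi_i)$.
- In phase $C$, the labels contain no unknown. The condition on $B$ is $\eta_0=F_{a+1}(\xi_{a+1})$. After inverting the permutation, the condition on $A$ is $\xi_0=F'_{b+1}(\eta_{b+1})$.
- In phase $W_j$, register $B$ is hidden, so the only unknown in the labels is $\eta_j$. Applying the inverse of the composed permutation to $y_{W_{j+1}}$ gives $\eta_{j+1}=F'_j(\eta_j)$.
- In phase $B$, the only unknown in the labels is $\eta_0$. In the same way, $\eta_1=F'_0(\eta_0)$.

All these functions are fixed once $x$ and $y$ are fixed. The equations form a single cycle, in which each unknown is a function of the preceding one:
$$\xi_0\to\xi_1\to\dots\to\xi_{a+1}\to\eta_0\to\eta_1\to\dots\to\eta_{b+1}\to\xi_0.\tag{3}$$

Apply Lemma 3 with $u_i=y_{U_i}$ and $w_j=x_{W_j}$. If the guess $\varphi_i$ is correct, then all labels used in phase $U_i$ are frozen, for every value of $\xi_i$. Hence $F_i$ is the constant $x_{U_{i+1}}$. If the guess $\psi_j$ is correct, then all labels used in phase $W_j$ are frozen, for every value of $\eta_j$. Hence $F'_j$ is the constant $y_{W_{j+1}}$.

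At least one arrow in (3) is therefore a constant function. Starting from that arrow and going once around the cycle gives exactly one solution. $\square$

### 3.3 Removing Short Cycles

A *cell* in a stage consists of four disjoint sets of $q$ vertices, two on each level, with a perfect matching between each lower set and each upper set. We call these four matchings *bundles*. The next lemma is proved in Appendix C.

**Lemma 4.** *Let $\rho$ be a positive integer with $3^{2\rho+1}\le q/2$. Let $Y$ be a finite layered graph with simple $2$-regular stages. Suppose that certain stages are vertex-disjoint unions of cells, and that at least one bundle in each of these cells is declared free. Suppose also that the edges outside the free bundles form a graph of girth greater than $2\rho$.*

*Then the free bundles can be replaced by perfect matchings between the same sets so that $Y$ has girth greater than $2\rho$ and every cycle within one of these cells has length at least $q$.*

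**Proposition 2.** *If $d\ge13$ and $h\ge2^{d+1}d^3$, there is a banyan of depth $h$ and girth greater than $2\lfloor d/4\rfloor$ whose stage cycles all have length at least $2^d$.*

*Proof.* Put $\rho=\lfloor d/4\rfloor$. For $d\ge13$ we have $3^{2\rho+1}\le3^{d/2+1}\le2^{d-1}$. Use the network of Section 3.2 with
$$D=h-(qd^2+d+2)d\ge d,$$
and assign the identity to the frozen labels. We choose the other permutations in three steps.

*Step 1.* Call the phases $U_1,\dots,U_a,C$ the *left part*. Register $A$ is hidden throughout it, so erasing $A$ gives a well-defined layered graph $Y$. In a stage of $Y$, fixing all bits except the overwritten bit and the remaining target gives a cell. The bundles correspond bijectively to the labels. Declare a bundle free when its label is not frozen.

The two upper edges at a vertex write different bits, so at most one of them is frozen. Thus each cell has a free bundle. The frozen edges also form a forest, since a lowest vertex of a cycle has two upper edges on that cycle. Lemma 4 now chooses the permutations of the phases $U_i$, and those applied to $B$ in phase $C$.

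*Step 2.* Call the phases $C,W_b,\dots,W_1$ the *right part*, and erase $B$ from it. The two lower edges at a vertex have different old bits, so at most one of them is frozen. The argument of Step 1 applies with the levels reversed. It chooses the permutations of the phases $W_j$, and those applied to $A$ in phase $C$. None of these was chosen in Step 1.

Each erasure is a covering map, that is, it is bijective on the edges at every vertex. It sends a cycle to a closed walk of the same length without backtracking, and such a walk contains a cycle. Both parts therefore have girth greater than $2\rho$, and their stage cycles have length at least $q$. A cycle in their union that lies in neither part crosses all of phase $C$ twice, so its length exceeds $2D\ge2\rho$.

*Step 3.* Apply Lemma 4 to the whole network, with all bundles of the phases $A$ and $B$ free. Only the target is hidden in these phases, so their bundles again correspond bijectively to their labels. The remaining edges have girth greater than $2\rho$ by the preceding paragraph.

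The resulting network has the required cycle lengths, and it is a banyan by Proposition 1. $\square$

### 3.4 Proof of Theorem 2

A short cycle of the interaction graph may use rounds that are far apart, and so correspond to a long cycle of the banyan. A suitable threading removes these cycles too. The following lemma is proved in Appendix D.

**Lemma 5.** *Let $g\ge3$ and $\rho\ge4(g+2)\log\big(32(g+1)\big)$ be integers. Every banyan of girth greater than $2\rho$ has a threading whose interaction graph has girth greater than $g$.*

Let $m$ be large, and let $d$ be the largest integer with $2^{d+1}d^3\le m-1$. Then $d+1\le\log m$ and $m\le2^{d+2}(d+1)^3$. Consequently
$$2^d\ge\frac{m}{4\log^3m},\qquad \rho:=\lfloor d/4\rfloor=\Big(\frac14-o(1)\Big)\log m .$$
Take the banyan of depth $m-1$ given by Proposition 2, and put $g=\lfloor \log m/(20\log\log m)\rfloor$. Since
$$4(g+2)\log\big(32(g+1)\big)=\Big(\frac15+o(1)\Big)\log m,$$
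Lemma 5 applies for all large $m$. By Lemma 2, the resulting threading is a fastest algorithm. Its interaction graph has girth at least $g+1$, and its two-round cycles have length at least $2^d$. This proves Theorem 2.

### 3.5 Discussion

A *block* of a fastest algorithm consists of a set $S$ of $2^j$ nodes, with $j\ge2$, and $j$ consecutive rounds that each match $S$ within itself. The $2^j$ routes through these rounds from a node of $S$ have distinct ends, by Lemma 1. A block is therefore a fastest algorithm on $S$. Call an algorithm *irreducible* if its only block is the whole algorithm.

The recursive construction produces blocks of every size. In contrast, there are irreducible fastest algorithms on arbitrarily many nodes. Indeed, a smallest block of the algorithm in Theorem 2 is irreducible, and its two-round cycles are two-round cycles of the whole algorithm. For large $m$, Theorem 1 then gives $2j-2\ge m/(4\log^3m)$.

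These algorithms also lose rank very slowly. On the hypercube, $t$ consecutive rounds have a product of rank $n/2^t$. In general this rank equals the rank of the product of the $t-1$ intervening matrices $K_s$. By Section 2.2, each $K_s$ in our construction has nullity at most $n/q$. Any $t$ consecutive rounds thus have a product of rank at least
$$\frac n2\Big(1-\frac{8(t-1)\log^3m}{m}\Big).$$

## 4 Application: Telephone Schedules

We prove Theorem 3. The message of $i$ reaches $j$ exactly when there is a route from $i$ to $j$. By Lemma 1, every fastest algorithm is a complete $m$-round schedule.

Conversely, an $m$-round schedule has at most $2^m$ routes from each node, with equality only if all of them meet a call in every round. Completeness on $2^m$ nodes forces equality, and forces the routes from each node to have distinct ends. Each round is therefore a perfect matching, and (1) shows that the schedule is a fastest algorithm. The two classes of graphs in Theorem 3 thus coincide.

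If $H$ has a cycle, Theorem 2 gives a graph in this class without a copy of $H$ for every large $m$. If $H$ is a forest with $k$ vertices, it embeds greedily in every simple graph of minimum degree at least $k-1$. The graphs in question are $m$-regular by Lemma 1, so they contain $H$ once $m\ge k-1$. This completes the proof.

## 5 Conclusions

A fastest symmetric gossip algorithm on $2^m$ nodes must contain a two-round cycle of length $O(m)$, and this bound is sharp up to a factor $O(\log^3m)$. No fixed graph containing a cycle is forced for all large $m$, although the butterfly is forced on $4$, $8$ and $16$ nodes.

Two quantitative questions remain. The largest girth of an interaction graph lies between our bound $\Omega(\log m/\log\log m)$ and the Moore bound $O(m/\log m)$, and we have not determined its order. We also do not know whether all two-round cycles can have length $\Omega(m)$.

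## Appendix

### A. Proof of Lemma 1

Every entry of the product equals $2^{-m}$. By (1), every route meets at least $m$ steps.

Choose a random route by starting at a uniform node and making a fair choice at each step met. The step matrices are doubly stochastic, so the position is uniform at all times. Each of the $mn/2$ steps is met with probability $2/n$, and the expected number met is $m$. Every route has positive probability, so every route meets exactly $m$ steps. Now (1) gives exactly one route between any two nodes.

The route that stays at $i$ shows that $i$ takes part in $m$ steps. Suppose a step is the $s$-th step of $i$ and the $t$-th step of $j$. The route that stays at $i$ until this step, and at $j$ afterwards, meets $s+m-t$ steps. Hence $s=t$, and the rounds are perfect matchings. A pair $\{i,j\}$ used twice would give two routes from $i$ to $i$, so the rounds are disjoint.

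Steps that share a node already occur in the order of their rounds. Steps on disjoint pairs commute. Sorting by rounds therefore preserves the product. $\square$

### B. Proof of Lemma 3

For every set $S\subseteq Q^a$, fix a partition into $q$ possibly empty parts, indexed by $Q$, whose sizes differ by at most one. Let $S_0=Q^a$. Obtain $S_j$ from $S_{j-1}$ by deleting the part with index $w_j$. Thus $S_j$ depends only on $w_1,\dots,w_j$.

Define $\psi_j$ to be the index of the part of $S_{j-1}$ containing $u$, and choose it arbitrarily if $u\notin S_{j-1}$. If all the guesses $\psi_j$ are wrong, then $u\in S_b$.

Each deletion removes at least $\lfloor|S_{j-1}|/q\rfloor\ge(|S_{j-1}|-q+1)/q$ elements. Hence
$$|S_j|-q+1\le(1-1/q)\big(|S_{j-1}|-q+1\big).$$
Since $(1-1/q)^q\le1/2$, $b=qd^2$ and $|S_0|=2^{d^2}$, we get $|S_b|-q+1<1$. That is, $|S_b|\le q-1$.

Let $T_i$ be the set of members of $S_b$ that agree with $u$ in the first $i$ coordinates. Define $\varphi_i$ to be a most frequent $i$-th coordinate in $T_{i-1}$, using a fixed rule for ties and for the empty set. This depends only on $w$ and $u_1,\dots,u_{i-1}$. If $\varphi_i$ is wrong, then $|T_i|\le|T_{i-1}|/2$.

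If all guesses of both teams were wrong, we would have $u\in T_a$ and $|T_a|\le(q-1)/2^d<1$, a contradiction. $\square$

### C. Proof of Lemma 4

Call a choice of the free bundles *admissible* if every cycle within one of the given cells has length at least $q$. Going once around a cell, starting from one of its four sets $X$, defines a permutation $\pi$ of $X$. An orbit of size $k$ corresponds to a cycle of length $4k$. One free bundle suffices to make $\pi$ a single $q$-cycle, so admissible choices exist.

Among admissible choices, maximize the girth $\gamma$ of $Y$, and then minimize the number of cycles of length $\gamma$. Suppose $\gamma\le2\rho$. A shortest cycle then contains an edge $uv$ of a free bundle. Let $X$ be the set of that cell containing $u$, and define $\pi$ by starting along this bundle.

For another edge $u'v'$ of the bundle, with $u'\in X$, consider replacing $uv,u'v'$ by $uv',u'v$. This multiplies $\pi$ by the transposition of $u$ and $u'$. If they lie in different orbits, the orbits merge. If $u'=\pi^k(u)$ in an orbit of size $\ell$, with $0<k<\ell$, the orbit splits into orbits of sizes $k$ and $\ell-k$. The switch is therefore admissible unless $u'=\pi^{\pm k}(u)$ for some $0\le k<q/4$. This excludes fewer than $q/2$ edges of the bundle, including $uv$ itself.

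The graph $Y$ has maximum degree at most four. Thus at most
$$2(1+3+\dots+3^{2\rho})<3^{2\rho+1}\le q/2$$
vertices lie within distance $2\rho$ of $\{u,v\}$. Each lies on at most one edge of the bundle. We can therefore make an admissible switch with an edge $u'v'$ whose ends are both at distance greater than $2\rho$ from $\{u,v\}$.

Consider a cycle created by the switch. If it uses exactly one new edge, the rest of it is an old path from $\{u,v\}$ to $\{u',v'\}$, so its length exceeds $2\rho$. If it uses both new edges, deleting them leaves two old paths, and there are two cases.

- The paths join $u$ to $u'$ and $v$ to $v'$. The length again exceeds $2\rho$.
- The paths join $u$ to $v$ and $u'$ to $v'$. Each forms an old cycle with one of the removed edges, so the new cycle has length at least $2\gamma$.

The switch thus destroys a cycle of length $\gamma$ and creates none of length at most $\gamma$. This contradicts our choice. $\square$

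### D. Proof of Lemma 5

We use the following form of the Local Lemma [16, Lemma 5.1.1]. Suppose that each event $E$ in a finite family is determined by a specified set of independent random variables, and write $E'\sim E$ when the sets of two distinct events overlap. If numbers $x_E\in[0,1)$ satisfy
$$\Pr(E)\le x_E\prod_{E'\sim E}(1-x_{E'})\quad\text{for all }E,\tag{4}$$
then with positive probability none of the events occurs.

Choose the threading by an independent fair coin at each vertex of levels $1,\dots,h-1$.

*Step 1: the events.* A *marked cycle* is a cycle $Z$ of the banyan with at most $g$ marked vertices, such that $Z$ has one lower and one upper edge at each unmarked vertex. Its event is that the threading pairs the two edges of $Z$ at every unmarked vertex. If $Z$ has length $L$, this event has probability at most $2^{g-L}$. It depends only on coins at vertices of $Z$.

Suppose the interaction graph has girth at most $g$, and let the threads $T_1,\dots,T_\ell$ form a shortest cycle, with indices modulo $\ell$. This cycle has no chords, and no pair of threads meets twice, by Lemmas 1 and 2. Hence $T_i$ and $T_{i+1}$ share exactly one vertex $v_i$, and nonconsecutive threads are disjoint. The $v_i$ are distinct because each vertex lies on only two threads.

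The portions of $T_i$ between $v_{i-1}$ and $v_i$ now form a cycle of the banyan. With the $v_i$ marked, its event occurs. It therefore suffices to avoid all the events.

*Step 2: counting.* Put $k=g+1$. Fix a vertex $v$ and a length $L>2\rho$, and traverse each marked cycle of length $L$ through $v$ starting at $v$. There are at most $\binom{L+g}{g}$ choices for the positions of the marks. Fix one such choice.

The marks and the starting point divide the cycle into at most $k$ monotone paths. A longest one has at least $L/k$ edges, and it is determined by its ends because the network is a banyan. The last $\rho$ edges are also determined by their ends, because the girth exceeds $2\rho$. From the positions alone we can thus select a stretch of
$$r\ge\max(\rho,L/k)$$
consecutive edges that is determined by its ends and does not have $v$ in its interior.

Trace the other $L-r$ edges forwards and backwards from $v$. An edge leaving an unmarked vertex other than $v$ has at most two choices, since the path must remain monotone there. At most $g+2$ of the traced edges leave $v$ or a marked vertex, and each of those has at most four choices. This gives at most $2^{L-r+g+2}$ cycles.

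The probabilities of all events of length $L$ through $v$ therefore sum to at most
$$4^k\binom{L+g}{g}2^{-\max(\rho,L/k)}.\tag{5}$$

*Step 3: the Local Lemma.* Put $\varepsilon=1/(2k)$, and set $x_E=2^{\varepsilon L}\Pr(E)$ for an event of length $L$. We have
$$\max(\rho,L/k)\ge\frac\rho4+\frac{3\varepsilon L}2,\qquad 1-2^{-\varepsilon/2}\ge\frac\varepsilon4 .$$
By (5) and the hypothesis on $\rho$, the sum of $x_E$ over all marked cycles through $v$ is at most
$$4^k2^{-\rho/4}\sum_{L\ge0}\binom{L+g}{g}2^{-\varepsilon L/2}
=\frac{4^k2^{-\rho/4}}{(1-2^{-\varepsilon/2})^k}
\le(32k)^k2^{-\rho/4}\le\frac1{32k}\le\frac\varepsilon2 .$$
In particular every $x_E$ is at most $1/2$, so $1-x_E\ge4^{-x_E}$. For an event $E$ of length $L$, summing over the vertices of its cycle gives
$$\prod_{E'\sim E}(1-x_{E'})\ge4^{-L\varepsilon/2}=2^{-\varepsilon L}.$$
This verifies (4), so some threading avoids every event. $\square$
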